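# A Ceiling on the Reliability of Inference in the Stochastic Migration Model with Absorbing Default

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the limits of inference on the level of credit risk in the stochastic factor ordered probit model when defaulted firms are not replaced. A cohort of $n$ firms, spread over all live ratings, is followed for $T\le\infty$ dates. The factor is a Gaussian AR(1) process with autocorrelation $0\le\rho<1$ and positive sensitivities, and two hypotheses place its mean at $\pm\Delta$. We obtain the exact exponential order of the smallest possible error probability as $n,T\to\infty$. Even if the cohort is followed forever, this probability decreases only like a power $n^{-\kappa(\Delta)+o(1)}$. The exponent stops increasing at a finite separation, beyond which it equals $\frac{1-\rho}{1+\rho}$ times the largest ratio of idiosyncratic to systemic variance. For large separations, long panels and $\rho>0$, the next term of the log error probability has the exact order $(\log n)^{3/5}$. The lower bounds apply to every statistical procedure. A closed-form estimator attains them when the other parameters are known.

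## 1 Introduction

Banks that use internal ratings under the Basel accords have to estimate long-run default and migration probabilities from their own records. The main obstacle is systemic risk. In the stochastic factor ordered probit model [see Gagliardini and Gouriéroux (2005), Feng, Gouriéroux and Jasiak (2008)], a large cross-section reveals the current state of the credit cycle, but only the passage of time reveals its long-run level. Accordingly, the efficiency bound of Gagliardini and Gouriéroux (2014) for the factor parameters has rate $\sqrt T$. Djogbenou, Gouriéroux, Jasiak and Bandehali (2021), henceforth DGJB, obtain the rate $\sqrt T$ with a simple composite likelihood.

These results need a population that does not run out. DGJB observe, in their Section 5.1.3, that an absorbing default state eventually empties the population, and they restore stationarity by replacing each defaulted firm. A loan vintage, a static securitization pool or a portfolio in run-off receives no replacements. This paper determines how far inference on the level of risk can go in that case, whatever the estimation method.

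We measure reliability by the smallest sum of error probabilities $\mathcal E_{n,T}(\Delta)$ in deciding between two levels of risk that are $2\Delta$ factor standard deviations apart. Let $\beta_j>0$ and $\sigma_j>0$ be the factor sensitivity and the idiosyncratic volatility of rating $j$. Let $0\le\rho<1$ be the factor autocorrelation, and set $\lambda=(1+\rho)/(1-\rho)$. For a cohort in which every live rating initially holds a non-vanishing share of the firms, we prove three results.

First, as $n,T\to\infty$ at any relative speed,
$$
-\log \mathcal E_{n,T}(\Delta)\sim\min\Big\{\frac{\Delta^2}{2\lambda}\,T,\ \kappa(\Delta)\log n\Big\}.
$$
The first term is what an observer of the factor would achieve. The second is due to absorption, and $\kappa(\Delta)$ is determined by the negative moments of products of the stochastic migration matrices.

Second, the exponent saturates. There is a finite $\Delta_*$ such that
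$$
\kappa(\Delta)=\kappa_*:=\frac{1-\rho}{1+\rho}\,\max_j\frac{\sigma_j^2}{\beta_j^2}\qquad\text{for all }\Delta\ge\Delta_*.
$$
Separating the hypotheses further does not improve the exponent, although their default probabilities tend to 0 and 1. The reason is that a short, severe crisis can destroy the cohort before the long-run level has shown itself. Such a crisis has the same polynomial order of probability under both hypotheses.

Third, if $\rho>0$, $\Delta>\Delta_*$ and the panel is long enough, then $-\log\mathcal E_{n,T}-\kappa_*\log n$ lies between two positive multiples of $(\log n)^{3/5}$.

Section 2 presents the model and the related literature. Section 3 defines the decision problem and the estimator. Section 4 states the asymptotic results, and Section 5 applies them to the designs of DGJB. Section 6 concludes. Appendices A–C contain the proofs. Throughout, $L=\log n$, and $\Phi,\phi$ are the standard normal c.d.f. and density. Unsubscripted $c$ and $C$ denote positive constants that may change from line to line and do not depend on $n$, $T$ or $t$.

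## 2 The Stochastic Factor Ordered-Probit Model for a Closed Cohort

### 2.1 The State-Space Representation

There are $K\ge2$ ratings, separated by thresholds $-\infty=c_1<c_2<\dots<c_{K+1}=+\infty$. Rating $K$ is default and the others are called live. A firm $i$ with live rating $j$ at date $t-1$ receives the score
$$
y^*_{i,t}=\delta_j+\beta_jf_t+\sigma_j\xi_{i,t},\qquad f_t=\rho f_{t-1}+\sqrt{1-\rho^2}\,\eta_t,
$$
and moves to rating $k$ if $c_k\le y^*_{i,t}<c_{k+1}$. Only the ratings at dates $0,\dots,T$ are observed, and $T=\infty$ is allowed.

**Assumption A.1:** The shocks $\xi_{i,t},\eta_t$ are independent and standard normal, and $(f_t)$ is stationary. Moreover, $0\le\rho<1$, and $\beta_j,\sigma_j>0$ for all $j<K$.

**Assumption A.2:** Default is absorbing and no firm enters after date 0. The $n$ initial ratings are live and nonrandom. Each live rating initially holds at least $\mu n$ firms, for a fixed $\mu>0$.

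Given the factor path, the firms are independent Markov chains with transition probabilities
$$
p_{jk}(f_t)=\Phi\Big(\frac{c_{k+1}-\delta_j-\beta_jf_t}{\sigma_j}\Big)-\Phi\Big(\frac{c_k-\delta_j-\beta_jf_t}{\sigma_j}\Big),\qquad j<K.
$$

### 2.2 The Population-at-Risk

Let $Q(f)=[p_{jk}(f)]_{j,k<K}$ be the live block of the migration matrix. With $\|\cdot\|$ denoting the largest row sum, define
$$
S_t=-\log\|Q(f_1)\cdots Q(f_t)\|,\qquad S_0=0.
$$
The norm is submultiplicative and $\|Q(f)\|<1$. Hence $S_t$ increases with $t$, and it is at least the sum of the corresponding quantities computed over disjoint blocks of dates. The number $N_t$ of live firms satisfies
$$
\mu ne^{-S_t}\le E[N_t\mid f]\le ne^{-S_t}. \tag{2.1}
$$

Write $b_j=\beta_j/\sigma_j$, $b=\min_jb_j$ and $\bar b=\max_jb_j$, so that $\kappa_*=1/(\lambda b^2)$. Fix a rating $j_*$ with $b_{j_*}=b$ and write $p_*=p_{j_*j_*}$. Fix also a number $a_0$ such that
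$$
c_{j_*}<\delta_{j_*}+a_0\beta_{j_*}<c_{j_*+1}.
$$

**Lemma 1.** *Under Assumption A.1:*

*(i) If $f_1,\dots,f_t\ge0$, then $S_t\ge\sum_{s\le t}(b^2f_s^2/2-Cf_s)$.*

*(ii) We have $S_t\le-\sum_{s\le t}\log p_*(f_s)$, and $-\log p_*(a_0+g)\le b^2g^2/2-c|g|+C$ for all real $g$.*

*(iii) The Lyapunov exponent $\Lambda=\lim_t ES_t/t$ exists in $(0,\infty)$, and $Ee^{u(S_t-ES_t)}\le Ce^{Cu^2t}$ for $|u|\le c$.*

**Proof.** See Appendix A.1.

### 2.3 Absorption Models in the Literature

For $K=2$ and $\rho=0$, the cohort is a Bernoulli sieve [Gnedin (2004)]. Its extinction date is known to be close to $\log n/\Lambda$ [see Gnedin, Iksanov and Marynych (2010)]. With beta$(\theta,1)$ instead of probit survival probabilities, the sieve gives the sampling formula of Ewens (1972). There, $\theta$ is estimable at rate $\sqrt{\log n}$ [see the review in Koriyama, Matsuda and Komaki (2022)], and large deviations occur at speed $\log n$ [Feng and Hoppe (1998)]. A logarithmic scale is therefore to be expected. Vatutin and Wachtel (2008) study the sudden extinction of a large population in a random environment, for critical branching processes.

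Our proofs borrow the exponential tilting of Chernoff (1952). The link between polynomial tails and moments of random matrix products goes back to Kesten (1973). The role of the maximum of the spectral density, here $\lambda$, is familiar from Gaussian quadratic forms [Bryc and Dembo (1997)]. The power $3/5$ comes from a discrete form of the inequality of Nash (1958). To our knowledge, the optimal error exponent, its saturation and the second-order term are new, even for $K=2$.

## 3 Inference on the Level of Risk

### 3.1 The Decision Problem

Let $P_a$ be the model with intercepts $\delta_j+a\beta_j$. Under $P_a$, the expected one-period default probability of rating $j$ is
$$
\Phi\Big(\frac{\delta_j+a\beta_j-c_K}{\sqrt{\beta_j^2+\sigma_j^2}}\Big),
$$
which increases from 0 to 1 with $a$. We call $a$ the level of risk. Equivalently, $P_a$ leaves the functions $p_{jk}$ unchanged and gives the factor the mean $a$. We use this second description from now on.

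For $\Delta>0$, define
$$
\mathcal E_{n,T}(\Delta)=\inf\big\{P_\Delta[\text{choose }-\Delta]+P_{-\Delta}[\text{choose }\Delta]\big\},
$$
where the infimum is over all decision rules based on the observed panel. Any two levels can be put in this symmetric form by redefining the $\delta_j$. Every estimator of $a$ makes an error of at least $\Delta$ with probability at least $\mathcal E_{n,T}(\Delta)/2$ under one of the two hypotheses. This remains true when the other parameters have to be estimated.

Let $\Sigma_t$ be the covariance matrix of $f=(f_1,\dots,f_t)$, and let $\psi_a$ be the density of $f$ under $P_a$. Then
$$
\psi_a=\psi_0\,e^{aW_t-a^2v_t/2},\qquad W_t=f_1+\frac1{1+\rho}\sum_{s=2}^t(f_s-\rho f_{s-1}),\qquad v_t=1+\frac{t-1}{\lambda}. \tag{3.1}
$$
The coefficient of each $f_s$ in $W_t$ lies in $(0,1]$, and $v_t\ge t/\lambda$.

**Lemma 2.** *Under Assumptions A.1–A.2, $\mathcal E_{n,T}(\Delta)\ge2\Phi(-\Delta\sqrt{v_T})$ for finite $T$. Moreover, for all $T\le\infty$ and $t\ge1$,*
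$$
\mathcal E_{n,T}(\Delta)\ge\int_{\mathbb R^t}\min(\psi_\Delta,\psi_{-\Delta})\,P[N_t=0\mid f]\,df\ \ge\ \frac12\int_{\{S_t\ge\log 2n\}}\min(\psi_\Delta,\psi_{-\Delta})\,df. \tag{3.2}
$$

**Proof.** See Appendix A.2.

Since $\min(\psi_\Delta,\psi_{-\Delta})\le\psi_0$, inequality (3.2) gives $\mathcal E_{n,T}\ge2\Phi(-\Delta\sqrt{v_t})-P_0[N_t>0]$. Take $t=\lceil2L/\Lambda\rceil$ and a small $u>0$. Then $P_0[N_t>0]\le n^uE_0e^{-uS_t}\to0$ by (2.1) and Lemma 1(iii). Thus levels at distance $1/\sqrt{\log n}$ cannot be told apart consistently, and the rate $\sqrt T$ cannot hold locally uniformly when $T/\log n\to\infty$. Our main results concern the harder question of a fixed separation.

### 3.2 A Closed-Form Estimator

The estimator treats all parameters other than $a$ as known. It is computed in three steps.

i) **Stopping date.** Let $t_0=\min(T,\lceil L^2\rceil)$. Let $\tau$ be the earlier of $t_0$ and the first date $t\ge1$ with $N_t<L^3$.

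ii) **Factor values.** For $s\le\tau$, let $J$ be the most populated live rating at date $s-1$, and let $\hat p_s$ be its default frequency between $s-1$ and $s$. Define $\hat f_s$ as the projection of
$$
\frac{c_K-\delta_J+\sigma_J\Phi^{-1}(\hat p_s)}{\beta_J}\quad\text{onto }[-R_s,R_s],\qquad R_s^2=\frac{\log N_{s-1}}{8\bar b^2}.
$$

iii) **Generalized least squares.** Let $\hat W$ be $W_\tau$ evaluated at $(\hat f_1,\dots,\hat f_\tau)$, and set $\hat a=\hat W/v_\tau$.

The estimator does not depend on $\Delta$. Deciding by its sign gives the error
$$
\hat{\mathcal E}_{n,T}(\Delta)=P_\Delta[\hat a\le0]+P_{-\Delta}[\hat a>0]\ \ge\ \mathcal E_{n,T}(\Delta).
$$

## 4 Asymptotic Properties of the Smallest Error Probability

### 4.1 The Exponent and Its Saturation

Put $I=\Delta^2/(2\lambda)$. For $a\in\mathbb R$ and $u\ge0$, define
$$
\Psi(a,u)=\limsup_{t\to\infty}\frac1t\log E_0\,e^{aW_t+uS_t},\qquad F(u)=\inf_a\Psi(a,u),
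$$
and
$$
\kappa(\Delta)=\sup\{u\ge0:\ F(u)<I\}.
$$
For $K=2$ and $\rho=0$, for instance, $\Psi(a,u)=\log\int e^{az}p_{11}(z)^{-u}\phi(z)\,dz$.

**Proposition 1.** *Under Assumption A.1:*

*(i) $F(u)$ is finite if and only if $u\le\kappa_*$.*

*(ii) $0<\kappa(\Delta)\le\min(I/\Lambda,\kappa_*)$, and $\kappa(\Delta)=\Delta^2/(2\lambda\Lambda)+O(\Delta^4)$ as $\Delta\to0$.*

*(iii) $\kappa(\Delta)=\kappa_*$ for all $\Delta\ge\Delta_*:=\sqrt{2\lambda F(\kappa_*)}$, and*
$$
\Delta_*^2\le a_0^2+2\lambda\log\int p_*(a_0+\sqrt\lambda\,z)^{-\kappa_*}\phi(z)\,dz<\infty. \tag{4.1}
$$

**Proof.** See Appendix B.1.

The exponent reaches its ceiling, instead of merely approaching it, because $F$ is still finite at the endpoint $\kappa_*$. This is due to the term $-c|g|$ in Lemma 1(ii).

### 4.2 The First-Order Term

**Proposition 2.** *Under Assumptions A.1–A.2, fix $\Delta>0$ and let $n,T\to\infty$ at any relative speed, with $T=\infty$ allowed. Then*
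$$
-\log\mathcal E_{n,T}(\Delta)\ \sim\ -\log\hat{\mathcal E}_{n,T}(\Delta)\ \sim\ \min\{IT,\ \kappa(\Delta)\log n\}.
$$

**Proof.** See Appendices B.2 and B.3.

Propositions 1 and 2 have the following consequences.

(a) Up to date $\kappa(\Delta)\log n/I$, the cohort is as informative as the factor itself, to first order. Later dates do not improve the exponent.

(b) For close hypotheses, this useful horizon is about $\log n/\Lambda$, the usual lifetime of the cohort. For $\Delta\ge\Delta_*$ it equals $2\log n/(b\Delta)^2$, which involves neither $\Lambda$ nor $\rho$.

(c) The expected migration matrix used in the lag-one composite likelihood depends on $(\beta_j,\sigma_j,\rho)$ only through the sums $\beta_j^2+\sigma_j^2$. Any such matrix is therefore compatible with every ceiling $\kappa_*\in(0,\infty)$.

### 4.3 The Second-Order Term

**Proposition 3.** *Under Assumptions A.1–A.2, fix $\Delta>0$.*

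*(i) For all large $n$ and every $T\le\infty$,*
$$
\mathcal E_{n,T}(\Delta)\ge n^{-\kappa_*}\exp\{-C(\log n)^{3/5}\}.
$$

*(ii) If $\rho>0$, $\Delta>\Delta_*$ and $\liminf T/\log n>\kappa_*/I$, then for all large $n$,*
$$
\mathcal E_{n,T}(\Delta)\le\hat{\mathcal E}_{n,T}(\Delta)\le n^{-\kappa_*}\exp\{-c(\log n)^{3/5}\}.
$$

**Proof.** See Appendix C.

The bound in (i) is produced by a crisis that lasts about $L^{1/5}$ dates, with a factor peak of order $L^{2/5}$. A crisis of length $t$ pays two costs in log probability beyond $\kappa_*L$. Moving a persistent factor up and down costs the order $L/t^2$. The terms that are linear in the factor cost the order $\sqrt{tL}$. These balance at $t=L^{1/5}$, and part (ii) shows that no other scenario changes the resulting order.

## 5 Application to the Simulation Designs

We take the parameter values of Section 5.1 of DGJB and remove the replacement of defaulted firms. There are seven live ratings. Design 1 has $\beta_j=\sigma_j$, and Design 2 has $\sigma_j/\beta_j=1.05^{j-1}$.

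**Table 1: Ceiling on the Error Exponent**

| | Design 1 | Design 2 | Design 2 | Design 2 |
|---|---|---|---|---|
| $\rho$ | 0 | 0.4 | 0.7 | 0.95 |
| $\kappa_*$ | 1 | 0.770 | 0.317 | 0.046 |

In Design 1, we can take $j_*=1$ and $a_0=0$, so that $p_*(z)=\Phi(1/\sqrt2-z)$. The part of the integral in (4.1) over $z\le1/\sqrt2$ is at most 2. Since $\phi(y)/\Phi(-y)\le1+y$ for $y\ge0$, the rest is at most $\int_0^\infty(1+y)e^{-y/\sqrt2}dy=2+\sqrt2$. Hence $\Delta_*^2\le2\log(4+\sqrt2)<4$, and
$$
\mathcal E_{n,\infty}(\Delta)=n^{-1+o(1)}\qquad\text{for every }\Delta\ge2.
$$
At $\Delta=2$, the two hypotheses give the lowest live rating expected default probabilities of about 4% and 85%. No wider symmetric separation yields a better exponent.

These figures are asymptotic exponents. By Proposition 3 they can be approached very slowly, so they should not be used to approximate error probabilities at a given $n$.

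## 6 Conclusion

The replacement of defaulted firms is essential to the large-$T$ theory of the stochastic migration model. Without it, no procedure can locate the level of risk with a worst-case error probability smaller than a fixed power of the cohort size. We have determined the best power for every pair of levels. For distant levels, it depends only on the persistence of the factor and on the rating least exposed to it.

The lower bounds hold whether or not the other parameters are known, while attainment is proved with those parameters known. We have not treated negative autocorrelation, nor identified the constant in front of $(\log n)^{3/5}$.

## Appendix A: Proof of Lemmas 1 and 2

We write $|\cdot|_p$ for the $\ell^p$ norm of a vector. The entries of $\Sigma_t$ are nonnegative and its row sums are at most $\lambda$. Therefore
$$
\Sigma_t\preceq\lambda\,\mathrm{Id},\qquad E_0e^{\epsilon|f|_2^2}\le(1-2\lambda\epsilon)^{-t/2}\quad\text{for }0\le\epsilon<1/(2\lambda). \tag{a.1}
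$$

### A.1. Proof of Lemma 1

(i) For $f\ge0$,
$$
\|Q(f)\|\le\Phi(C-bf)\le\exp\{-((bf-C)^+)^2/2\},
$$
and $((bf-C)^+)^2\ge b^2f^2-2Cbf$. It remains to use $S_t\ge-\sum_s\log\|Q(f_s)\|$.

(ii) The first inequality follows by keeping only the path that stays in $j_*$. By the choice of $a_0$, there is $\omega>0$ such that $p_*(a_0+g)\ge P[|\xi+bg|\le2\omega]$ for a standard normal $\xi$. For $b|g|\ge2\omega$, this probability is at least $\omega\,\phi(b|g|-\omega)$, which gives the second inequality. For the remaining $g$, it holds because $p_*$ is positive and continuous.

(iii) The sequence $ES_t$ is superadditive, $ES_1>0$, and $ES_t\le Ct$ by (ii). Hence $\Lambda$ exists in $(0,\infty)$.

Let $\tilde S_t$ be minus the logarithm of the sum of all entries of $Q(f_1)\cdots Q(f_t)$. It is smooth, and $|\tilde S_t-S_t|\le\log K$. We have $(\log p_{jk})'(f)=b_jE[\xi\mid\xi\in\mathcal I]$ for an interval $\mathcal I$ at distance at most $C(1+|f|)$ from zero. Also, $|E[\xi\mid\xi\in\mathcal I]|\le1+\operatorname{dist}(0,\mathcal I)$. The derivative $-\partial\tilde S_t/\partial f_s$ is a weighted average of the $(\log p_{jk})'(f_s)$, so
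$$
|\nabla\tilde S_t|_2^2\le C(t+|f|_2^2).
$$
The Maurey–Pisier inequality [Pisier (1986), Theorem 2.2] gives $Ee^{H(z)-EH(z)}\le Ee^{\pi^2|\nabla H(z)|_2^2/8}$ for a standard normal vector $z$ and a smooth integrable function $H$. Apply it to $H(z)=u\tilde S_t(\Sigma_t^{1/2}z)$ and use (a.1). ∎

### A.2. Proof of Lemma 2

Given $f_1,\dots,f_t$, the ratings up to date $t$ have the same law under both hypotheses. Taking $t=T$ gives
$$
\mathcal E_{n,T}\ge\int\min(\psi_\Delta,\psi_{-\Delta})=2\Phi(-\Delta\sqrt{v_T}).
$$
For any $t$, on the event $N_t=0$ the ratings up to date $t$ determine the entire panel. Hence the two functions $\pi_\pm(f)=P[N_t=0,\ \text{choose }\pm\Delta\mid f_1,\dots,f_t]$ do not depend on the hypothesis. The sum of the errors is at least $\int(\psi_\Delta\pi_-+\psi_{-\Delta}\pi_+)$, which gives the first inequality in (3.2). The second follows from $P[N_t>0\mid f]\le ne^{-S_t}$. ∎

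## Appendix B: Proof of Propositions 1 and 2

### B.1. Proof of Proposition 1

From $S_t\ge0$ and Jensen's inequality, we have
$$
\Psi(a,u)\ge\frac{a^2}{2\lambda},\qquad\Psi(a,u)\ge u\Lambda,\qquad\Psi(qa,qu)\le q\Psi(a,u)\quad(0<q<1). \tag{b.1}
$$
In particular, $F(qu)\le qF(u)$. The definition of $\kappa=\kappa(\Delta)$ then gives
$$
F(u)<I\ \text{ for }u<\kappa,\qquad F(u)>I\ \text{ for }u>\kappa. \tag{b.2}
$$

(i) Let $u>\kappa_*$. Then $ub^2t>v_t$ for all large $t$. Fix such a $t$ and any $a$. By Lemma 1(i), on the cube $[y,y+1]^t$,
$$
\log\big(\psi_0e^{aW_t+uS_t}\big)\ge(ub^2t-v_t)y^2/2-O(y)\qquad\text{as }y\to\infty.
$$
Here we used $\mathbf 1'\Sigma_t^{-1}\mathbf 1=v_t$. The integral therefore diverges, and $F(u)=\infty$.

Now let $u=\kappa_*$. The function $p_*$ is log-concave, since convolution preserves log-concavity [Prékopa (1973)]. Hence $f\mapsto\prod_sp_*(f_s)^{-\kappa_*}$ is convex. By Jensen's inequality, its expectation can only increase if we add to $f$ an independent $N(0,\lambda\,\mathrm{Id}-\Sigma_t)$ vector. Together with Lemma 1(ii), this yields
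$$
E_0e^{a_0W_t+\kappa_*S_t}=e^{a_0^2v_t/2}E_{a_0}e^{\kappa_*S_t}\le e^{a_0^2v_t/2}\Big[\int p_*(a_0+\sqrt\lambda z)^{-\kappa_*}\phi(z)\,dz\Big]^t.
$$
Since $\kappa_*b^2\lambda=1$, Lemma 1(ii) bounds the integrand by $Ce^{-c|z|}$. This proves (i) and inequality (4.1).

(ii) By (b.1) and Lemma 1(iii), $F(u)\ge u\Lambda$ for all $u$, and $F(u)\le u\Lambda+Cu^2$ for small $u$. The claims follow from these bounds and (i).

(iii) If $\Delta\ge\Delta_*$ and $u<\kappa_*$, then $F(u)\le(u/\kappa_*)F(\kappa_*)<I$. ∎

### B.2. The Lower Bound in Proposition 2

Lemma 2 gives $-\log\mathcal E_{n,T}\le(1+o(1))IT$. It remains to prove $\mathcal E_{n,T}\ge n^{-\kappa-o(1)}$. We construct a law for the factor path that destroys the cohort and is close to both hypotheses at once.

Fix $u>\kappa$ and $\epsilon\in(0,1)$. Choose an integer $\ell\ge1$ such that $r=\rho^{\ell+1}$ satisfies $4r/(1-r)\le\epsilon$. Call *bridge* the conditional law of $\ell$ consecutive factor values given their two neighbours. The bridges under $P_0$ and $P_{\pm\Delta}$ are Gaussian with the same covariance, and their means differ by a constant vector. Their Kullback–Leibler divergence is thus a constant $C_\ell$, independent of the neighbours and of the sign.

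**Step 1: choice of blocks.** A *block law* is a bounded, compactly supported density $\nu$ on some $\mathbb R^B$. Define
$$
\mathcal K_\pm(\nu)=\int\nu\log\frac{\nu}{\psi_{\pm\Delta}},\qquad G_\pm(\nu)=uE_\nu S_B-\mathcal K_\pm(\nu)-C_\ell-1.
$$
Given $\alpha\in[0,1]$, put $a=(2\alpha-1)\Delta$, and take $\nu$ proportional to $\psi_0e^{aW_B+uS_B}$ on $[-M,M]^B$. By (3.1),
$$
\alpha G_+(\nu)+(1-\alpha)G_-(\nu)=\log E_0\big[e^{aW_B+uS_B};\,|f|_\infty\le M\big]-\frac{\Delta^2v_B}2-C_\ell-1.
$$
By (b.2), $\Psi(a,u)>I$. The right side is therefore positive for a suitable $B$ and large $M$.

It follows that the convex hull of the points $(G_+(\nu),G_-(\nu))$, over all block laws, meets the open positive quadrant. Otherwise, a separating line would give an $\alpha$ for which $\alpha G_++(1-\alpha)G_-\le0$ for every block law. Taking rational weights and allowing repetitions, we obtain block laws $\nu_1,\dots,\nu_k$, of lengths $B_1,\dots,B_k$, such that for both signs
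$$
\sum_{i=1}^k\big[\mathcal K_\pm(\nu_i)+C_\ell+1\big]<u\bar s,\qquad\bar s:=\sum_{i=1}^kE_{\nu_i}S_{B_i}. \tag{b.3}
$$

**Step 2: concatenation.** Draw independent blocks from $\nu_1,\dots,\nu_k$, and repeat this cycle $m$ times. Separate consecutive blocks by $\ell$ dates, filled by independent $P_0$ bridges. Let $\nu^{(m)}$ be the density of the resulting path and $t$ its length.

By the Markov property, $\log(\nu^{(m)}/\psi_{\pm\Delta})$ is a sum of three kinds of terms.

- Each block contributes its own log density ratio, with mean $\mathcal K_\pm(\nu_i)$.
- Each gap contributes the log ratio of the bridge densities, with mean $C_\ell$.
- Each gap also contributes a term for the dependence between its neighbours. If $y,y'$ are these neighbours, centred at $\pm\Delta$, the term is
$$
\frac12\log(1-r^2)+\frac{(y'-ry)^2}{2(1-r^2)}-\frac{y'^2}2\ \le\ \frac r{2(1-r)}(y^2+y'^2).
$$

Apply the entropy inequality $E_\nu h\le\mathcal K_\pm(\nu)+\log E_{\pm\Delta}e^h$ to $h=y^2/4$. It gives $E_\nu y^2\le4\mathcal K_\pm(\nu)+2$ for each centred coordinate $y$ of a block. Each block has two ends, so the terms of the third kind contribute at most $\epsilon\mathcal K_\pm(\nu_i)+1$ per block in expectation. By (b.3), the mean of all terms over one cycle is less than $(1+\epsilon)u\bar s$.

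**Step 3: conclusion.** Apart from the absence of a final gap, the contributions of successive cycles form a stationary, 1-dependent, integrable sequence. Also, $S_t$ is at least the sum of its values over the blocks. By the law of large numbers, with $\nu^{(m)}$-probability tending to one,
$$
\min(\psi_\Delta,\psi_{-\Delta})\ge\nu^{(m)}e^{-(1+\epsilon)u\bar sm}\qquad\text{and}\qquad S_t\ge(1-\epsilon)\bar sm.
$$
Take $m=\lceil\log(2n)/((1-\epsilon)\bar s)\rceil$. Inequality (3.2) gives $\mathcal E_{n,T}\ge c\,n^{-u(1+\epsilon)/(1-\epsilon)}$ for large $n$ and every $T$. Let $\epsilon\downarrow0$ and $u\downarrow\kappa$. ∎

### B.3. The Upper Bound in Proposition 2

Take $n$ large and put $L'=\log(\mu n/(2L^3))=L-O(\log L)$. Below, $\epsilon_n$ denotes deterministic positive sequences tending to zero.

**Step 1: sampling errors.** Let $\mathcal G$ be the event on which
$$
|\hat p_s-p_{JK}(f_s)|\le N_{s-1}^{-1/4}\ \ (s\le\tau),\qquad\max(N_t,L^3)\ge\frac\mu2ne^{-S_t}\ \ (0\le t\le t_0).
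$$
For $s\le\tau$, we have $N_{s-1}\ge L^3$, and rating $J$ holds at least $N_{s-1}/K$ firms. Conditionally on the factor path and the earlier ratings, Hoeffding's inequality shows that the first condition fails at date $s$ with probability at most $2e^{-2L^{3/2}/K}$.

By (2.1), the second condition can fail only if $E[N_t\mid f]>2L^3$ and $N_t<E[N_t\mid f]/2$. Given $f$, $N_t$ is a sum of independent indicators, so this has probability at most $e^{-L^3/4}$. Since $t_0\le\lceil L^2\rceil$, we get $P_a[\mathcal G^c]\le Ce^{-cL^{3/2}}$ for all $a$.

On $\mathcal G$, the second condition implies
$$
\log N_{s-1}\ge L'-S_{s-1}\ \ (s\le\tau),\qquad\text{and either }\tau=t_0\text{ or }S_\tau\ge L'. \tag{b.4}
$$
On $[-R_s,R_s]$, we have $p_{JK}'(f)\ge ce^{-\bar b^2f^2}\ge cN_{s-1}^{-1/8}$. The first condition therefore puts $\hat f_s$ within $CN_{s-1}^{-1/8}$ of the projection of $f_s$ onto that interval. Hence, on $\mathcal G$,
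$$
|\hat W-W_\tau|\le CL^{-3/8}\tau+\sum_{s\le\tau}|f_s|\,1\{|f_s|>R_s\}.
$$
As $R_s^2\ge c\log L\to\infty$, it follows that
$$
|\hat W-W_\tau|\le\epsilon_n\Big(\tau+\sum_{s\le\tau}f_s^2\,1\{|f_s|>R_s\}\Big). \tag{b.5}
$$

**Step 2: change of measure.** Suppose that $\tau=t$ and $|\hat W-W_t|\le r_t$, where $r_t$ is a function of $f_1,\dots,f_t$. A wrong decision under $P_{\pm\Delta}$ implies $\pm W_t\le r_t$. On that set, (3.1) gives, for every $|a|\le\Delta$,
$$
\psi_{\pm\Delta}\le\psi_0\exp(aW_t+2\Delta r_t-It).
$$
By (b.5), the choice $r_t=\epsilon_n(t+|f|_2^2)$ is always valid on $\mathcal G$. For the case $\tau=t_0$, use this choice with $a=0$ and apply (a.1). For the other case in (b.4), sum over the values of $\tau$. We obtain
$$
\hat{\mathcal E}_{n,T}\le Ce^{-cL^{3/2}}+2e^{-(I-o(1))t_0}+2\sum_{t\ge1}e^{-It}E_0\big[e^{aW_t+2\Delta r_t};\,S_t\ge L'\big]. \tag{b.6}
$$
In the last sum, $a\in[-\Delta,\Delta]$ is arbitrary. The functions $r_t$ may be any that are nonnegative on $\{S_t\ge L'\}$ and satisfy $|\hat W-W_\tau|\le r_\tau$ on $\mathcal G\cap\{S_\tau\ge L'\}$.

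**Step 3: the sum over stopping dates.** Fix $0<u<\kappa$ and $0<q<1$. By (b.2), there is $a_1$ with $\Psi(a_1,u)<I$, and $|a_1|<\Delta$ by (b.1). The expectation $E_0e^{a_1W_t+uS_t}=e^{a_1^2v_t/2}E_{a_1}e^{uS_t}$ is nondecreasing in $t$. Hence, for some $I'\in(0,I)$,
$$
E_0e^{a_1W_t+uS_t}\le Ce^{I't}\qquad\text{for all }t. \tag{b.7}
$$
Take $a=qa_1$ and $r_t=\epsilon_n(t+|f|_2^2)$. By Hölder's inequality, the sum in (b.6) is at most
$$
e^{-quL'}\sum_{t\ge1}e^{-It}\,(Ce^{I't})^q\,\big(E_0e^{2\Delta r_t/(1-q)}\big)^{1-q}.
$$
By (a.1), this is at most $Ce^{-quL'}$ for large $n$. Thus $-\log\hat{\mathcal E}_{n,T}\ge(1-o(1))\min(IT,quL)$. Let $q\uparrow1$ and $u\uparrow\kappa$. ∎

## Appendix C: Proof of Proposition 3

For $x\in\mathbb R^t$, put $D(x)=x_1^2+\sum_{s=2}^t(x_s-x_{s-1})^2+x_t^2$. Comparing coefficients gives the identity
$$
x'\Sigma_t^{-1}x=\frac{|x|_2^2}\lambda+\frac\rho{1-\rho^2}\sum_{s=2}^t(x_s-x_{s-1})^2+\frac\rho{1+\rho}(x_1^2+x_t^2).
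$$
Therefore
$$
\frac\rho{1+\rho}D(x)\le x'\Sigma_t^{-1}x-\frac{|x|_2^2}\lambda\le\frac\rho{1-\rho^2}D(x). \tag{c.1}
$$
With $x_{t+1}=0$, we have $x_s^2=\sum_{i=s}^t(x_i-x_{i+1})(x_i+x_{i+1})$. The Cauchy–Schwarz inequality gives
$$
x_s^2\le2\Big(D(x)\sum_{i=s}^tx_i^2\Big)^{1/2}. \tag{c.2}
$$
Combining (c.2) with $|x|_2^2\le|x|_\infty|x|_1$ yields the Nash inequality
$$
|x|_2^6\le4D(x)\,|x|_1^4. \tag{c.3}
$$

### C.1. Proof of Part (i)

Let $t=\lceil L^{1/5}\rceil$ and $h_s=y\sin(\pi s/(t+1))$ for $s\le t$. Choose $y>0$ so that $b^2|h|_2^2/2=L+AL^{3/5}$, where $A$ is a constant. For $n$ large enough that $AL^{3/5}\le L$,
$$
|h|_1\le\sqrt t\,|h|_2\le CL^{3/5},\qquad D(h)\le\pi^2|h|_2^2/t^2\le CL^{3/5},
$$
with $C$ independent of $A$.

Consider the unit cube $h+[0,1]^t$. On it, Lemma 1(i) gives $S_t\ge L+(A-C)L^{3/5}$, which exceeds $\log2n$ if $A$ is large. On the same cube, (3.1) and (c.1) give
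$$
-\log\min(\psi_\Delta,\psi_{-\Delta})\le\frac{|h|_2^2}{2\lambda}+C\big(D(h)+|h|_1+t\big)\le\kappa_*L+CL^{3/5}.
$$
The result follows from (3.2). ∎

### C.2. Proof of Part (ii)

**Step 1: the excess cost of a path.** Put $g=(f_1-a_0,\dots,f_t-a_0)$. By Lemma 1(ii), we can fix a constant $C_0$ such that
$$
Y_t:=\frac{b^2}2|g|_2^2+C_0t-S_t\ \ge\ c|g|_1+t.
$$
Let $Z_t=Y_t+D(g)$. We claim that
$$
S_t\ge L'\quad\Longrightarrow\quad Z_t\ge cL^{3/5}. \tag{c.4}
$$
If $C_0t\ge L'/2$, this follows from $Z_t\ge t$. Otherwise $b^2|g|_2^2\ge L'$, and (c.3) gives $L^3\le CZ_t^5$.

**Step 2: an exponential moment.** Since $\rho>0$ and $\kappa_*b^2=1/\lambda$, inequality (c.1) gives
$$
\psi_0e^{a_0W_t+\kappa_*S_t}\le C^t\exp\{-\kappa_*Y_t-cD(g)\}\le C^te^{-2\theta Z_t}
$$
for some $\theta>0$. As $Z_t\ge c|g|_1$, integration over $\mathbb R^t$ yields
$$
E_0e^{a_0W_t+\kappa_*S_t+\theta Z_t}\le C^t. \tag{c.5}
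$$
Because $\Delta>\Delta_*$, there is $a_1$ with $\Psi(a_1,\kappa_*)<I$. As before, $|a_1|<\Delta$ and (b.7) holds with $u=\kappa_*$. For $q\in(0,1)$, put $a=qa_1+(1-q)a_0$ and $\zeta=(1-q)\theta/2$. Hölder's inequality, (b.7) and (c.5) give
$$
E_0e^{aW_t+\kappa_*S_t+2\zeta Z_t}\le(Ce^{I't})^q\,C^{(1-q)t}.
$$
Fix $q$ so close to 1 that $|a|<\Delta$ and
$$
\sum_{t\ge1}e^{-It}E_0e^{aW_t+\kappa_*S_t+2\zeta Z_t}<\infty. \tag{c.6}
$$

**Step 3: truncated factor values.** A small population cannot reveal a large factor value. We show that the resulting error is negligible relative to the excess cost. Precisely, on $\mathcal G\cap\{S_\tau\ge L'\}$,
$$
|\hat W-W_\tau|\le\epsilon_n(Z_\tau+S_\tau-L'). \tag{c.7}
$$
If $|f_s|\le R_s$ for all $s\le\tau$, this follows from (b.5) and $\tau\le Z_\tau$.

Otherwise, let $s_1$ be the first date with $|f_s|>R_s$. Take $g$ of length $\tau$, and put $U=\sum_{s=s_1}^\tau g_s^2$. For large $n$, $|f_s|>R_s$ implies $|f_s|\le2|g_s|$, so the sum in (b.5) is at most $4U$. Since $Y_{s_1-1}\ge0$,
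$$
S_{s_1-1}\le\frac{b^2}2\big(|g|_2^2-U\big)+C_0\tau=S_\tau+Y_\tau-\frac{b^2}2U.
$$
On the other hand, (b.4), the definition of $R_{s_1}$ and (c.2) give
$$
L'-S_{s_1-1}\le\log N_{s_1-1}=8\bar b^2R_{s_1}^2\le32\bar b^2g_{s_1}^2\le64\bar b^2\sqrt{U\,D(g)}.
$$
Adding the two inequalities, we get
$$
\frac{b^2}2U\le S_\tau-L'+Y_\tau+64\bar b^2\sqrt{U\,D(g)}.
$$
Hence $U\le C(Z_\tau+S_\tau-L')$, which proves (c.7).

**Step 4: conclusion.** Apply (b.6) with the $a$ of Step 2 and $r_t=\epsilon_n(Z_t+S_t-L')$. For large $n$, $2\Delta\epsilon_n\le\min(\zeta,\kappa_*)$. By (c.4) and (c.6), the sum in (b.6) is then at most
$$
e^{-\kappa_*L'}\sum_{t\ge1}e^{-It}E_0\big[e^{aW_t+\kappa_*S_t+\zeta Z_t};\,S_t\ge L'\big]\le C\exp\{-\kappa_*L'-cL^{3/5}\}.
$$
The first two terms of (b.6) are $O(n^{-\kappa_*-c})$, because $\liminf It_0/L>\kappa_*$. Since $L-L'=O(\log L)$, the result follows. ∎

## References

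Bryc, W., and A. Dembo (1997). *Large Deviations for Quadratic Functionals of Gaussian Processes*, Journal of Theoretical Probability, 10, 307–332.

Chernoff, H. (1952). *A Measure of Asymptotic Efficiency for Tests of a Hypothesis Based on the Sum of Observations*, Annals of Mathematical Statistics, 23, 493–507.

Djogbenou, A., Gouriéroux, C., Jasiak, J., and M. Bandehali (2021). *Composite Likelihood for Stochastic Migration Model with Unobserved Factor*, arXiv:2109.09043, revised version.

Ewens, W. (1972). *The Sampling Theory of Selectively Neutral Alleles*, Theoretical Population Biology, 3, 87–112.

Feng, D., Gouriéroux, C., and J. Jasiak (2008). *The Ordered Qualitative Model for Credit Rating Transitions*, Journal of Empirical Finance, 15, 111–130.

Feng, S., and F. Hoppe (1998). *Large Deviation Principles for Some Random Combinatorial Structures in Population Genetics and Brownian Motion*, Annals of Applied Probability, 8, 975–994.

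Gagliardini, P., and C. Gouriéroux (2005). *Stochastic Migration Models with Application to Corporate Risk*, Journal of Financial Econometrics, 3, 188–226.

Gagliardini, P., and C. Gouriéroux (2014). *Efficiency in Large Dynamic Panel Models with Common Factors*, Econometric Theory, 30, 961–1020.

Gnedin, A. (2004). *The Bernoulli Sieve*, Bernoulli, 10, 79–96.

Gnedin, A., Iksanov, A., and A. Marynych (2010). *The Bernoulli Sieve: An Overview*, arXiv:1005.5705.

Kesten, H. (1973). *Random Difference Equations and Renewal Theory for Products of Random Matrices*, Acta Mathematica, 131, 207–248.

Koriyama, T., Matsuda, T., and F. Komaki (2022). *Asymptotic Analysis of Parameter Estimation for the Ewens–Pitman Partition*, arXiv:2207.01949.

Nash, J. (1958). *Continuity of Solutions of Parabolic and Elliptic Equations*, American Journal of Mathematics, 80, 931–954.

Pisier, G. (1986). *Probabilistic Methods in the Geometry of Banach Spaces*, Lecture Notes in Mathematics, 1206, Springer, 167–241.

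Prékopa, A. (1973). *On Logarithmic Concave Measures and Functions*, Acta Scientiarum Mathematicarum, 34, 335–343.

Vatutin, V., and V. Wachtel (2008). *Sudden Extinction of a Critical Branching Process in Random Environment*, arXiv:0809.0986.
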